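# CONFORMAL ELIMINATION IN QUASI-POLYNOMIALLY MANY PIVOTS, AND ORIENTED MATROID PROGRAMS WITH A WELL-CONDITIONED CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic algorithm is given that performs conformal elimination between any two circuits of any oriented matroid on $n$ elements with $O(n^{\log n+4})$ pivots. It is applied to programs that become realizable when the right-hand side element is deleted. That element is arbitrary, so the program may be nonrealizable and non-Euclidean. Given a realization of the deletion whose constraint matrix has circuit imbalance $\kappa$, the program is solved deterministically with $O(n^4\kappa\log(n\kappa))$ eliminations, and by a randomized variant with $O(n^7\kappa^3)$ expected pivots. If the deletion is binary, then $\kappa=1$ and no numerical input is needed. The complexity of unrestricted oriented matroid programming is left open.

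## § 1. Introduction

Wang's general method [20] contains the criss-cross algorithm [18, 19] and the Edmonds–Fukuda algorithm [11]. It solves every oriented matroid program, but its measure of progress is a binary counter, which gives only an exponential bound. The criss-cross algorithm uses nothing but pivots. The Edmonds–Fukuda algorithm also calls an oracle for conformal elimination, though only on two fundamental circuits of one base. This raises two questions. How many pivots does the oracle cost when the two circuits are arbitrary? Does the unrestricted oracle allow faster convergence? We give a quasi-polynomial bound for the first question in every oriented matroid. We answer the second positively for programs with a well-conditioned constraint matrix, a linear objective and an arbitrary right-hand side element.

Let $M$ be an oriented matroid on $E$, let $M^*$ be its dual, and put $n=|E|$. Logarithms are to base 2, and standard facts are taken from [4]. The *tableau* of a base is the list of its signed fundamental circuits. One tableau is given initially. A *pivot* supplies the tableau of a base that differs by one exchange from a base whose tableau is already known. A base containing any prescribed independent set can be reached with at most $n$ pivots.

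Let $C_1,C_2$ be signed circuits, and let $\Delta$ be the set on which they have opposite signs. Let $\varnothing\ne\Delta'\subseteq\Delta$ and $f\in(C_1\cup C_2)\setminus\Delta$. A *conformal elimination* produces a signed circuit $C_3\subseteq C_1\cup C_2$ such that:

1. $C_3$ contains $f$ and omits some element of $\Delta'$;
2. outside $\Delta\setminus\Delta'$, the nonzero signs of $C_3$ agree with $C_1$ on $C_1$, and with $C_2$ on $C_2\setminus C_1$.

**Theorem 1.** *In every oriented matroid on $n$ elements the following can be done deterministically.*

(a) *Let $B,B'$ be bases avoiding an element $b$, for both of which the fundamental circuit of $b$ is positive. A sequence of such bases from $B$ to $B'$, proceeding by single exchanges, can be found with $O(n^{\log n+3})$ pivots.*

(b) *Any conformal elimination can be performed with $O(n^{\log n+4})$ pivots.*

For programs we use the notation of [20]. Two elements are distinguished, the right-hand side $b$ and the objective $b^*$, and $E'=E\setminus\{b,b^*\}$. By Bland's Duality Theorem [5], one of the following exists, and to *solve* the program is to find one.

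* (I) A circuit $C\ni b$ of $M$ and a circuit $D\ni b^*$ of $M^*$ such that $C\setminus\{b^*\}$ and $D\setminus\{b\}$ are positive and $C\cap D\cap E'=\varnothing$.
* (II) A positive circuit of $M$ containing $b^*$ but not $b$.
* (III) A positive circuit of $M^*$ containing $b$ but not $b^*$.

We may assume that $b^*$ is not a loop and $b$ is not a coloop, since otherwise (II) or (III) is immediate.

Suppose that $M\setminus b$ is realizable. Then there are a real matrix $A$ of full row rank $m$, with columns indexed by $E'$, and a vector $c$, such that the vectors of $M\setminus b$ are the sign patterns of
$$(z,-c\cdot z),\qquad z\in\ker A,$$
the last coordinate belonging to $b^*$. The *circuit imbalance* $\kappa\ge1$ is the largest absolute value of an entry of $A_B^{-1}A$ over all bases $B$ of $A$; see [9].

**Theorem 2.** *Suppose that $M\setminus b$ is realizable and that a realization $(A,c)$ with circuit imbalance $\kappa$ is given. With no further assumption on $b$ or $c$, the program can be solved*

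(a) *deterministically, with $O(n^4\kappa\log(n\kappa))$ conformal eliminations in $M/b^*$ and $O(n)$ further pivots, and hence with $\kappa\log(2\kappa)\,n^{\log n+O(1)}$ pivots;*

(b) *by a randomized algorithm that is always correct and makes $O(n^7\kappa^3)$ pivots in expectation.*

By duality, the same holds for a linear right-hand side and an arbitrary objective element.

The closest predecessor of Theorem 1 is the diameter bound of Kalai and Kleitman [14]. A bound of that kind for oriented matroid polyhedra is proved by Bérczi, Knauer, Montejano and Nádor [3]. Those results show that a short path exists, whereas here the whole search for it is bounded. The path in Theorem 1(a) cannot always have polynomial length, since simple polytopes can have superpolynomial diameter [16].

For linear programs, bounds depending only on the constraint matrix go back to Tardos [17], and simplex methods with such bounds appear in [7, 8]. In Theorem 2 the primal solutions have signs but no numerical values, and objective values need not exist. Polynomial bounds for oriented matroids are known in special cases, such as K-matroid complementarity [10]. For acyclic unique sink orientations, a related abstraction, polynomial bounds are impossible [2].

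We do not prove a polynomial or quasi-polynomial bound for arbitrary programs. Theorem 1 holds without restriction, but Theorem 2 needs the realization and is useful only when $\kappa$ is moderate.

## § 2. Elimination Algorithm

Let $N$ be an oriented matroid of rank $m$ on $E_0\cup\{b\}$, with at most $n$ elements, in which $b$ is not a coloop. In this section every base lies in $E_0$. Write $X(B)$ for the fundamental circuit of $b$ with respect to $B$, signed so that $b$ is positive. Call $B$ *$S$-feasible* if $X(B)$ has no negative entry in $S$.

Let $G=B+j$, where $B$ is a base and $j\in E_0\setminus B$. The restriction of $N$ to $G+b$ has corank 2 and is therefore realizable. In a realization by vectors $a_i$, the solutions of $\sum_{i\in G}x_ia_i=-a_b$ form a line $\ell(G)$. Its direction has the sign pattern of the unique circuit $Z$ in $G$. The bases in $G$ are the sets $G-i$ with $i\in Z$, and $X(G-i)$ records the signs at the point of $\ell(G)$ where $x_i=0$.

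The line is used only in proofs. The algorithm merely *scans* $G$, that is, it visits all bases in $G$, using at most $n$ pivots.

**Lemma 1.** *In each of the following cases a base as described exists, and so is found by one scan of $G=B+j$.*

(a) *If $B$ is $S$-feasible and $Z$ meets $S$, then $G-i$ is an $S$-feasible base for some $i\in S$.*

(b) *If $B$ is $S$-feasible and the base $B_1\subseteq G$ is not, then $G-i$ is an $S$-feasible base for some $i\in S$ that is negative in $X(B_1)$.*

(c) *For either signing of $Z$ and any nonempty $T\subseteq Z$, there is $i\in T$ such that $X(G-i)$ is nowhere opposite to $Z$ on $T$. Outside $Z$ it agrees with $X(B)$.*

*Proof.* (a) The points of $\ell(G)$ that are nonnegative on $S$ form a nonempty closed interval, which is not the whole line. At an endpoint some nonconstant coordinate $i\in S$ vanishes.

(b) Move from the point of $B$ to that of $B_1$. Among the coordinates in $S$ that end up negative, take one that vanishes first.

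(c) Traverse the line in the direction $Z$, and take a coordinate in $T$ that vanishes last. The coordinates outside $Z$ are constant. ∎

For $U\subseteq F\subseteq E_0$, a *vertex* of $(F,U)$ is an $(F\setminus U)$-feasible base $B$ with $U\subseteq B\subseteq F$. Thus the elements outside $F$ are held at zero, and the signs on $U$ are ignored. The *size* of $(F,U)$ is $|F\setminus U|$. A *path* is a sequence of vertices in which consecutive members differ by at most one exchange.

The algorithm consists of two procedures that call each other.

**EXIT$(F,U,V;B,\hat B)$.** Here $B$ is a vertex of $(F,U)$ and $U\subseteq V\subseteq B$. The base $\hat B\subseteq F$ is $(F\setminus V)$-feasible, contains $U$, and omits at most one element of $V$.

*Step 1:* If $V\subseteq\hat B$, put $B'':=\hat B$. Otherwise bring the missing element of $V$ into $\hat B$ by Lemma 1(a), with $S=F\setminus V$, and call the result $B''$.

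*Step 2:* Call CONNECT$(F,V;B,B'')$, and append $\hat B$ to the path it returns.

*Step 3:* If every base of this sequence is a vertex of $(F,U)$, return the sequence. Otherwise let $B_1$ be the first base that is not, and let $B_0$ be its predecessor. Apply Lemma 1(b) to $B_0\cup B_1$, with $S=F\setminus U$. Return the sequence up to $B_0$, followed by the base so obtained.

**CONNECT$(F,U;B,B')$.** Here $B,B'$ are vertices of $(F,U)$, whose size is $k$.

*Step 0:* If $B=B'$, return the trivial path.

*Step 1:* Put $S:=F\setminus B$, and record the trivial path at $B$ for each $j\in S$. While $|S|\le k/2$ and $S\subseteq B'$, repeat Steps 1.1 and 1.2.

*Step 1.1: * Put $V:=F\setminus S$ and choose $h\in F\setminus B'$. Starting from $B'$, bring in the missing elements of $V-h$ one at a time, each in exchange for an element of $S$, by Lemma 1(a). Call the result $\hat B$.

*Step 1.2:* Call EXIT$(F,U,V;B,\hat B)$. The last vertex of the returned path omits some $j\in V\setminus U$. Add $j$ to $S$ and record this path for $j$.

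*Step 2:* Carry out Step 1 with $B$ and $B'$ interchanged, obtaining a set $S'$.

*Step 3:* Choose $j\in S\cap S'$. Let $B_j$ and $B'_j$ be the ends of the two paths recorded for $j$. Join them by CONNECT$(F-j,U;B_j,B'_j)$, and return the resulting path from $B$ to $B'$.

**Lemma 2.** *EXIT returns a path in $(F,U)$ from $B$ that ends either at $\hat B$ or at a vertex omitting an element of $V\setminus U$. CONNECT returns a path in $(F,U)$ from $B$ to $B'$ and makes at most $n^{\log n+3}$ pivots.*

*Proof.* We use induction on the size, assuming that the inner calls to CONNECT work.

Consider EXIT. The set $V\subseteq B$ is independent, so every circuit in $F$ meets $F\setminus V$, and Step 1 is possible. Both $B$ and $B''$ are vertices of $(F,V)$. Every base in the sequence of Step 2 lies between $U$ and $F$ and is $(F\setminus V)$-feasible. The element $i$ supplied in Step 3 is negative in $X(B_1)$, so it belongs to $V\setminus U$. The new base is therefore a vertex of $(F,U)$ omitting $i$.

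Consider CONNECT. Throughout Step 1 we have $F\setminus B\subseteq S\subseteq F\setminus U$, and hence $U\subseteq V\subseteq B$. Thus $V$ is independent, and Step 1.1 is possible because $B'$ is $S$-feasible. Since $S\cup U\subseteq B'$, the element $h$ belongs to $V\setminus U$. The base $\hat B$ contains $V-h$ and omits $h$. In both outcomes of EXIT, therefore, the last vertex omits an element of $V\setminus U$. The call to CONNECT inside EXIT has size $|S|\le k/2$.

If Step 1 ends with $S\not\subseteq B'$, then $S$ meets $F\setminus B'\subseteq S'$. The symmetric statement holds for Step 2. In the remaining case $S$ and $S'$ each contain more than half of $F\setminus U$. So $S\cap S'\ne\varnothing$. Both $B_j$ and $B'_j$ omit $j$, and the call in Step 3 is legitimate and has size $k-1$.

Let $T(k)$ be the largest number of pivots made by CONNECT for size at most $k$. Then $T(1)=0$. Steps 1 and 2 have at most $k$ repetitions in total. Apart from its recursive call, each repetition makes at most $|V|+1\le n$ scans. Hence
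$$T(k)\le T(k-1)+k\bigl(T(\lfloor k/2\rfloor)+n^2\bigr).$$
Summing gives, for $k\ge2$,
$$T(k)+n^2\le k^2\bigl(T(\lfloor k/2\rfloor)+n^2\bigr).$$
The function $\varphi(k)=k^{\log k+1}$ is increasing for $k\ge1$ and satisfies $\varphi(k)=k^2\varphi(k/2)$. By induction, $T(k)+n^2\le n^2\varphi(k)$. ∎

Meeting in a common facet is the idea of Kalai and Kleitman [14]. Collecting new facets by walking in a relaxation is an idea from Kalai's randomized simplex algorithm [13]. What is added here is Step 1.1, which uses the opposite endpoint to give each relaxation a known target.

*Proof of Theorem 1.* Part (a) is CONNECT$(E-b,\varnothing;B,B')$.

For (b), reorient so that $C_1$ is positive and $C_2$ is negative exactly on $\Delta$. We need a circuit in $C_1\cup C_2$ that is positive at $f$, is negative only within $\Delta\setminus\Delta'$, and vanishes somewhere on $\Delta'$.

*Case 1: $f\in C_1$.* Let $N$ be the restriction to $C_1\cup C_2$, with $f$ in the role of $b$. Put
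$$F=E_0,\qquad U=\Delta\setminus\Delta',\qquad V=\Delta.$$
Take a base $B\supseteq C_1-f$. Then $X(B)=C_1$, so $B$ is a vertex of $(F,U)$ containing $V$. We construct a valid input $\hat B$ for EXIT such that $X(\hat B)\le0$ on $\Delta'$.

If $f\in C_2$, any base $\hat B\supseteq C_2-f$ will do.

If $f\notin C_2$, start from $B$. While the current base omits at least two elements of $C_2$, let $j$ be one of them. The fundamental circuit of $j$ differs from $C_2$, so it meets $F\setminus C_2$. Bring $j$ in by Lemma 1(a), with $S=F\setminus C_2$. After at most $n$ scans we have an $(F\setminus C_2)$-feasible base omitting exactly one element of $C_2$. Now apply Lemma 1(c) with $Z=C_2$ and $T=C_2\setminus U$. The resulting base $\hat B$ contains $U$ and all but at most one element of $V$. Moreover $X(\hat B)$ is nonnegative on $F\setminus\Delta$ and nonpositive on $\Delta'$.

Call EXIT$(F,U,V;B,\hat B)$. Its last vertex either omits an element of $\Delta'$ or equals $\hat B$. In the latter case $X(\hat B)$ is both nonnegative and nonpositive on $\Delta'$. In either case the circuit $X$ of the last vertex is as required. The cost is $O(n^{\log n+3})$ pivots.

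*Case 2: $f\in C_2\setminus C_1$.* Put $Y:=C_2$. While $Y$ is negative at some $e\in\Delta'$, apply Case 1 to the ordered pair $(Y,C_1)$, the set $\{e\}$ and the element $f$, and replace $Y$ by the result. The new circuit is positive at $f$, vanishes at $e$, and has no new negative entry. There is at least one repetition, and there are at most $n$. The final circuit is as required. ∎

## § 3. Programming Algorithm

Assume the hypothesis of Theorem 2 and put $N=M/b^*$. Pivots in $N$ are pivots in $M$ that keep $b^*$ in the base. The matrix $A$ realizes $N\setminus b$. Let $L$ be its row space.

A nonzero vector of a subspace is *elementary* if its support is minimal. We use three standard facts.

* Every vector of $L$, or of $\ker A$, is a sum of at most $n$ elementary vectors of that subspace that conform to it in sign.
* The ratio of two nonzero entries of an elementary vector of $L$ is at most $\kappa$ in absolute value. Indeed, once any nonzero entry is scaled to 1, the vector is a row of some $A_B^{-1}A$.
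* The sign pattern of an elementary vector of $L$ extends to a signed cocircuit of $N$.

Call $S\subseteq E'$ a *feasible support* if $S+b$ is a positive circuit of $N$. For such an $S$, a vector $r\in c+L$ and a number $\varepsilon\ge0$, call $(S,r)$ *$\varepsilon$-optimal* if
$$r_j\ge-\varepsilon\quad(j\in E'),\qquad r_j\le\varepsilon\quad(j\in S).$$
Let $\varepsilon(S)$ be the least $\varepsilon$ for which such an $r$ exists. It is the value of a linear program in the known data $A,c,S$, so computing it requires no pivot. This number takes the place of the binary counter of [20].

The following routine starts from a feasible support $S$. Its deterministic version uses Step 2, and its randomized version uses Step 3.

*Step 0 (randomized version only):* Extend $S$ to a base $B=\{e_1,\dots,e_m\}\subseteq E'$. For the rest of the run, replace $b$ by the lexicographic extension $[b^+,e_1^-,\dots,e_m^-]$ of [4, Section 7.2]. Put $S:=B$.

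*Step 1:* Compute $\varepsilon=\varepsilon(S)$ and an $\varepsilon$-optimal pair $(S,r)$. If $\varepsilon=0$, return this pair. Otherwise go to Step 2 or Step 3.

*Step 2:* Keep $r$ and $\varepsilon$ fixed, and write
$$P=\{j:r_j\le-\varepsilon/2\},\qquad Q=\{j\in S:r_j\ge\varepsilon/2\},$$
where $Q$ changes with $S$. While there is an elementary $z\in\ker A$ whose positive entries lie in $P$ and whose negative entries lie in $Q$, do the following.

* If $z\ge0$, return $z$.
* Otherwise perform a conformal elimination with $C_1=S+b$, $C_2=\operatorname{sign}z$, $f=b$ and $\Delta'=\Delta=\{j:z_j<0\}$. Put $S:=C_3-b$.

When no such $z$ remains, go to Step 1.

*Step 3:* Put $\delta=\varepsilon/(4n\kappa)$ and choose $u$ uniformly at random from $[0,\delta]^{E'}$. Let $w$ equal $0$ on $S$ and $2n\kappa\varepsilon$ elsewhere. Starting at the base $B=S$, decrease $t$ from 1 to 0 in the cost
$$c(t)=c+u+tw.$$
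Whenever the reduced cost of some $j\notin B$ is about to become negative, let $z\in\ker A$ have support in $B+j$ and $z_j=1$.

* If $z\ge0$, return $z$.
* Otherwise scan $B+j$ and move to the other feasible base in it.

At $t=0$, put $S:=B$ and go to Step 1.

Here the reduced cost vector at $B$ is the member of $c(t)+L$ that vanishes on $B$.

Step 0 is the usual lexicographic rule. At a base $B'$, the perturbed sign of $i\in B'$ is the first nonzero sign among $X(B')_i$ and the entries $(A_{B'}^{-1}A)_{i,e_1},\dots,(A_{B'}^{-1}A)_{i,e_m}$. Thus the initial base stays feasible, all feasible supports become bases, and every base feasible after the perturbation is also feasible for the original $b$. The next lemma holds for any extension of the oriented matroid of $A$, including the perturbed one, and for any cost vector.

**Lemma 3.** *If $(S,r)$ and $(S',r')$ are both $\varepsilon$-optimal and $r_i>3n\kappa\varepsilon$, then $i\notin S'$.*

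*Proof.* Suppose $i\in S'$, and put $y=r-r'\in L$. Then $y_i>2n\kappa\varepsilon$. Some elementary summand $y'$ in a conformal decomposition of $y$ has $y'_i>2\kappa\varepsilon$. Hence $|y_j|\ge|y'_j|>2\varepsilon$ on the support of $y'$.

On $S$ we have $y\le2\varepsilon$, and on $S'$ we have $y\ge-2\varepsilon$. Therefore $y'\le0$ on $S$ and $y'\ge0$ on $S'$. Let $Y$ be a cocircuit of $N$ extending the signs of $y'$. Since $y'_i>0$, orthogonality to the positive circuit $S'+b$ forces $Y_b<0$. But then $Y$ is nonpositive and nonzero on the positive circuit $S+b$, contradicting orthogonality. ∎

**Lemma 4.** *Step 2 makes at most $n$ eliminations. It either returns an elementary $z\ge0$ with $c\cdot z<0$, or ends with*
$$\varepsilon(S)\le\Bigl(1-\frac1{4n\kappa}\Bigr)\varepsilon.$$

*Proof.* A returned $z$ is supported in $P$, so $c\cdot z=r\cdot z<0$. Each elimination yields a feasible support, removes an element of $Q$, and adds only elements of $P$. So $(S,r)$ remains $\varepsilon$-optimal and $Q$ shrinks.

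Suppose the loop has ended. Then $\ker A$ has no nonzero vector whose positive entries lie in $P$ and whose negative entries lie in $Q$. By Farkas' lemma, for each $j\in P\cup Q$ there is a vector of $L$ that is nonnegative on $P$, nonpositive on $Q$, and nonzero at $j$. We may take it elementary, with $j$-th entry $\pm1$. The sum $y$ of these vectors satisfies
$$y\ge1\text{ on }P,\qquad y\le-1\text{ on }Q,\qquad \|y\|_\infty\le n\kappa.$$

Put $\theta=\varepsilon/(4n\kappa)$ and $r'=r+\theta y$. Then $r'\ge-\varepsilon+\theta$ on $P$ and $r'\ge-3\varepsilon/4$ off $P$. Likewise $r'\le\varepsilon-\theta$ on $Q$ and $r'\le3\varepsilon/4$ on $S\setminus Q$. Since $\theta\le\varepsilon/4$, the pair $(S,r')$ is $(\varepsilon-\theta)$-optimal. ∎

**Lemma 5.** *Step 3 is almost surely well defined and finite, and it makes at most $8n^4\kappa^3$ scans in expectation. It either returns an elementary $z\ge0$ with $c\cdot z<0$, or ends with $\varepsilon(S)\le\varepsilon/(4n\kappa)$.*

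*Proof.* At $t=1$ the reduced costs can be computed from $r+u+w$. Each nonbasic one is at least
$$2n\kappa\varepsilon-\varepsilon-m\kappa(\varepsilon+\delta)>0.$$

For any base $B$ and any $j\notin B$, the reduced cost of $j$ is affine in $t$. Its slope does not depend on $u$, and its constant term is $u_j$ plus a function of the coordinates $u_i$, $i\in B$. Almost surely, then, no two nonbasic reduced costs of one base vanish at the same $t$, and none vanishes at a rational $t$.

Consider a breakpoint with entering element $j$. If $z\ge0$, then $c(t)\cdot z<0$ just below the breakpoint. Since $u,w\ge0$, this gives $c\cdot z<0$.

Otherwise, because $b$ has been perturbed, the nonnegative part of the line $\ell(B+j)$ is a segment of positive length. Its other end is a base $B+j-i$ with $z_i<0$. At the breakpoint both bases have the same reduced costs. The new reduced cost of $i$ is $c(t)\cdot z/z_i$, which becomes positive as $t$ decreases. So the nonbasic reduced costs are positive between breakpoints. No base recurs, because the parameters at which a base has nonnegative reduced costs form an interval.

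Let $\bar r$ be the reduced cost vector at $t=0$. Then $\bar r-u\in c+L$, and $(B,\bar r-u)$ is $\delta$-optimal.

It remains to count the breakpoints. Call a feasible base *strict* for a cost if all its nonbasic reduced costs are positive. By Lemma 3 with $\varepsilon=0$, each cost has at most one strict base.

Fix $t$, an element $j$, a number $\eta>0$, and all coordinates of $u$ except $u_j$. Consider the values of $u_j$ for which $c(t)$ has a strict base where the reduced cost of $j$ lies in $(0,\eta]$. Let $\alpha<\alpha'$ be two such values. The strict base for $\alpha$ omits $j$. It therefore remains strict for $\alpha'$, with the reduced cost of $j$ raised by $\alpha'-\alpha$. By uniqueness, $\alpha'-\alpha<\eta$. So the event in question has probability at most $\eta/\delta$.

Every reduced cost has slope at most
$$\rho=n\kappa\|w\|_\infty\le2n^2\kappa^2\varepsilon$$
in absolute value. Divide $[0,1]$ into $K$ equal intervals. If an interval contains a breakpoint, then the current base at its right end is strict and has a reduced cost in $(0,\rho/K]$. This has probability at most $n\rho/(K\delta)$. Summing over the intervals and letting $K\to\infty$, Fatou's lemma bounds the expected number of breakpoints by
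$$n\rho/\delta\le8n^4\kappa^3.\qquad∎$$

*Proof of Theorem 2.* We first bound one run of the routine. Divide its passes into consecutive *epochs*, each ending as soon as $\varepsilon(S)$ has dropped by a factor greater than $3n\kappa$. By Lemma 4, a deterministic epoch has $O(n\kappa\log(n\kappa))$ passes. By Lemma 5, a randomized epoch has one.

Let an epoch start with the support $S$ and end with the $\varepsilon'$-optimal pair $(S',r')$, where $3n\kappa\varepsilon'<\varepsilon(S)$. Some $i\in S$ satisfies $r'_i>3n\kappa\varepsilon'$. Otherwise $(S,r')$ would be $3n\kappa\varepsilon'$-optimal, contrary to the definition of $\varepsilon(S)$. By Lemma 3, the element $i$ belongs neither to $S'$ nor to any later support. Each completed epoch thus removes a new element permanently, so there are at most $n$ completed epochs. One run costs $O(n^3\kappa\log(n\kappa))$ eliminations, or $O(n^6\kappa^3)$ expected pivots.

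Next we find a feasible support. Take any signed circuit $X$ of $N$ that is positive at $b$, and let $W$ be its negative part. If $W\ne\varnothing$, reorient $W$ and negate the corresponding columns of $A$. This does not change $\kappa$, and it makes $X$ positive. Run the routine with the indicator vector $\mathbf 1_W$ as cost. Since this cost is nonnegative, the run returns a $0$-optimal pair $(S,r)$. In the randomized version, discard the perturbation and replace $S$ by the unperturbed support, which it contains.

If $W\not\subseteq S$, undoing the reorientation gives a circuit through $b$ with a smaller negative part, and we repeat.

If $W\subseteq S$, the row-space vector $r-\mathbf 1_W$ equals $-1$ on $W$, vanishes on $S\setminus W$, and is nonnegative elsewhere. Undo the reorientation and take an elementary conformal summand that meets $W$. Its signs extend to a cocircuit $Y$ of $N$ that is nonnegative on $E'$, vanishes on $S\setminus W$, and is nonzero on $W$. The circuit $S+b$ is negative exactly on $W$, so orthogonality gives $Y_b>0$. The cocircuits of $M/b^*$ are the cocircuits of $M$ avoiding $b^*$. Hence $Y$ is as in (III).

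After at most $m$ runs we therefore have either (III) or a feasible support. In the latter case, run the routine with the cost $c$.

If it returns $z$, then the sign pattern of $(z,-c\cdot z)$ is a circuit as in (II).

If it returns a $0$-optimal pair $(S,r)$, discard the perturbation as before. The circuit $S+b$ of $N$ is the restriction of a circuit $C$ of $M$. The vector $(r,1)$ is nonnegative and orthogonal to every $(z,-c\cdot z)$ with $z\in\ker A$. So it has an elementary conformal summand that is positive at $b^*$, and this summand vanishes on $S$. Its signs extend to a cocircuit $D$ of $M$. The pair $C,D$ is as in (I).

The missing signs at $b$ and $b^*$ can be read from suitable tableaux with $O(n)$ pivots. There are at most $n$ runs in all, which gives both bounds. The pivot bound in (a) follows by applying Theorem 1(b) to $N$. ∎

Step 2 and the epoch argument follow the cancel-and-tighten method of Goldberg and Tarjan [12] and the variable fixing of Tardos [17]; see [9] for versions with general $\kappa$. Step 3 is a shadow vertex walk in the spirit of [7, 8], analysed by the isolation argument of [15]. In our proofs, orthogonality replaces the arguments that would use numerical primal solutions.

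## § 4. Examples

Our first example is a case of Theorem 2 in which no numbers occur.

**Corollary.** *If the underlying matroid of $M\setminus b$ is binary, the program can be solved from sign tableaux alone, deterministically with $n^{\log n+O(1)}$ pivots, or with $O(n^7)$ pivots in expectation.*

*Proof.* By Bland and Las Vergnas [6], a binary oriented matroid is realized by a totally unimodular matrix. In such a realization every tableau entry equals its own sign. So $(A,c)$ can be read from one tableau, and $\kappa=1$. ∎

Our second example shows that this class has doubly exponentially many members, almost none of them realizable. Let $M\setminus b$ be the oriented matroid of a tournament on $p$ nodes, with any arc as $b^*$. Then $n=\binom p2+1$. Fix two nodes $s,t$. Up to sign, the cocircuits are the cuts leaving the nonempty node sets $X$ with $t\notin X$.

Let $\mathcal D$ be any family of subsets of the other $p-2$ nodes that is closed under taking subsets. Put $\sigma(X)=+$ if $s\in X$ and $X-s\in\mathcal D$, and put $\sigma(X)=-$ otherwise.

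By Las Vergnas' criterion [4, Section 7.1], a signing of the cocircuits defines a single-element extension exactly when it does so in every contraction of rank two. Here this means that if $X,Y$ are disjoint and have the same sign, then $X\cup Y$ has that sign too. Two positive sets are never disjoint, and the union of two negative sets is negative. So every $\mathcal D$ defines an element $b$.

Different subfamilies of the middle layer generate different families $\mathcal D$. We obtain at least
$$2^{\binom{p-2}{\lfloor (p-2)/2\rfloor}}=2^{2^{\Omega(\sqrt n)}}$$
programs with the same $(A,c)$. Only $2^{O(n^3)}$ oriented matroids on $n$ elements are realizable [1].

Our third example is the eight-element non-Euclidean program of Edmonds, Fukuda and Mandel, on which the simplex method can cycle through nondegenerate pivots [4, Section 10.4]. Every oriented matroid on at most seven elements is realizable [4, Section 8.3], so this program satisfies the hypothesis of Theorem 2. That hypothesis therefore does not exclude such cycling.

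Three questions remain. Can conformal elimination be performed with polynomially many pivots, by passing through infeasible bases? Can the dependence on $\kappa$ in Theorem 2 be reduced to a power of $\log\kappa$? Does the Corollary hold when only $M\setminus b/b^*$ is binary, so that both distinguished elements are arbitrary?
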